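\documentclass[pra,aps,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Fid}{\operatorname{Fid}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Certifying quantum codes with a bit and a trit:\\
an uncertainty relation for coarse-grained conjugate bases}
\author{Claude}
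\date{Autonomous unpublished manuscript}

\begin{abstract}
A subspace is a good quantum code when messages written in either of two
conjugate bases can be decoded. We ask how much of each message has to be
decoded, and show that a bounded amount suffices. Given two mutually unbiased
bases in sufficiently large dimension, label each vector of the first by a
random bit and each vector of the second by a random trit. With high probability
the following then holds for all channels at once: if the labels of uniformly
chosen basis vectors can be guessed with errors $\epsilon_0$ and $\epsilon_1$,
a maximally entangled state can be recovered with infidelity at most
$140(\epsilon_0+\epsilon_1)$. Two bits are known not to suffice. For arbitrary
labels, a spectral gap determines the best constant to within a factor of two,
and for fixed alphabets we prove that random labels attain the largest possible
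gap as the dimension grows. For two alphabets of the same fixed size, this gives
an information-uncertainty relation for the labels that is asymptotically tight
to within two bits. For the Fourier transform on $\ZZ_N$ we also give explicit
16-bit labels, which work in every dimension with the constant $4$.
\end{abstract}

\maketitle

\section{Problem and background}

For a quantum channel $\cM$ from $S=\CC^N$ to a system $B$, the
\emph{recovery fidelity} is
\[
  F=\max_{\cD}\ \bra{\Phi_N}(\id\otimes\cD\circ\cM)(\Phi_N)\ket{\Phi_N}.
\]
Here $\Phi_N$ is the maximally entangled state of a reference $R$ with $S$, and
$\cD$ runs over channels from $B$ to $S$. We think of $\cM$ as an encoding
followed by noise, and write $I(R:B)$ for the mutual information of
$(\id\otimes\cM)\Phi_N$. Throughout, $N\geq2$, all spaces are finite
dimensional, and logarithms are binary.

Two orthonormal bases $\{\ket{e^0_j}\}$ and $\{\ket{e^1_k}\}$ of $S$ are
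\emph{mutually unbiased} if $|\langle e^0_j|e^1_k\rangle|^2=1/N$ for all $j,k$.
The main example is a Fourier-conjugate pair,
$\langle e^0_j|e^1_k\rangle=N^{-1/2}e^{2\pi\ii jk/N}$ with $0\leq j,k<N$.
For such a pair, Christandl and Winter~\cite{CW} showed that the Holevo
informations of the two uniform basis ensembles at the output obey
\begin{equation}
  \label{eq:CW}
  \chi_0+\chi_1\leq I(R:B).
\end{equation}
Hayden, Shor and Winter~\cite{HSW} derived the quantum coding theorem from this
relation. They showed that a subspace spanned by Gaussian vectors carries
$\log N$ classical bits in each of two conjugate bases, and concluded that it
carries $\log N$ qubits.

Does this criterion need the whole of the two messages? To make the question
precise, give the vector $\ket{e^i_j}$ a \emph{label} $f_i(j)$ from an alphabet
of size $q_i$, and put
\[
  P^i_y=\sum_{j:\,f_i(j)=y}\ket{e^i_j}\bra{e^i_j},
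  \qquad \sigma^i_y=\frac1N\cM(P^i_y) \qquad (i=0,1).
\]
The sender transmits a uniformly chosen vector of basis $i$. The receiver knows
$i$ and is asked only for the label $Y_i$. The best success probability is
\[
  p_i=1-\epsilon_i=\max_{(\Lambda_y)\ \text{POVM}}\ \sum_y\tr\sigma^i_y\Lambda_y .
\]
From now on $\chi_i=H(Y_i)-H(Y_i|B)$ is the Holevo information about the label,
evaluated on $\sum_y\ket y\bra y\otimes\sigma^i_y$. The labels are fixed first,
and the channel may depend on them. Clearly $\epsilon_i\leq1-F$, since the
receiver can decode and then measure. We want an inequality in the other
direction, with neither the alphabets nor the constant growing with $N$.

The definitions make sense for any two projective measurements $(P^0_y)$ and
$(P^1_y)$, where we allow zero projectors. Consider the maps
\[
  \cP_i(X)=\sum_yP^i_yXP^i_y,\qquad \cT(X)=\frac{\tr X}{N}\,\openone .
\]
The \emph{overlap} of the two measurements is
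\[
  \lambda=\|\cP_0\cP_1-\cT\|,
\]
the operator norm with respect to the Hilbert--Schmidt norm $\|\cdot\|_2$ on
matrices. Our first theorem reduces the question to the size of the gap
$1-\lambda$.

\begin{theorem}
  \label{thm:relation}
  Let two projective measurements on $\CC^N$ have overlap $\lambda$. Then, for
  every channel $\cM$ and every integer $r\geq1$,
  \begin{align}
    (1-\lambda)(1-F)&\leq2(\epsilon_0+\epsilon_1), \label{eq:small}\\
    p_0+p_1&\leq1+\sqrt{\lambda+2F}, \label{eq:large}\\
    2\log N-I(R:B)&\leq r\bigl[H(Y_0|B)+H(Y_1|B)\bigr]
                       +\log\bigl(1+N^2\lambda^{2r-1}\bigr). \label{eq:entropy}
  \end{align}
  Conversely, if $1-F\leq C(\epsilon_0+\epsilon_1)$ holds for all channels, then
  $C(1-\lambda)\geq1$.
\end{theorem}

When the bases are mutually unbiased and the labels are the messages themselves,
$\lambda=0$, and (\ref{eq:entropy}) with $r=1$ is (\ref{eq:CW}). The main work of
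this paper is to show that a gap survives when the alphabets are bounded.

\begin{theorem}
  \label{thm:random}
  Fix $q_0,q_1\geq2$ and $\delta>0$, and let
  \[
    \lambda_*=\frac{\sqrt{q_0-1}+\sqrt{q_1-1}}{\sqrt{q_0q_1}} .
  \]
  For all $N\geq N_0(q_0,q_1,\delta)$ the following hold.
  \begin{enumerate}
    \item[(i)] For any two mutually unbiased bases of $\CC^N$, independent
      uniformly random labels have $\lambda\leq\lambda_*+\delta$ with
      probability at least $1-1/N$.
    \item[(ii)] Any two projective measurements on $\CC^N$ with $q_0$ and $q_1$
      outcomes have $\lambda\geq\lambda_*-\delta$.
  \end{enumerate}
\end{theorem}

The $N_0$ that we obtain is very large. For the Fourier transform there are
explicit labels that need no such restriction, at the price of a larger alphabet.

\begin{theorem}
  \label{thm:explicit}
  Let $N\geq2$ and $M\geq1$ be integers, and label both bases of a
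  Fourier-conjugate pair by
  \[
    f(j)=\Bigl(\Bigl\lfloor\frac{Mj}{N}\Bigr\rfloor,\
               \Bigl\lfloor\frac{Mj^2}{2N}\Bigr\rfloor\bmod M\Bigr),
    \qquad j=0,\ldots,N-1 .
  \]
  Then $\lambda\leq7/\sqrt M$.
\end{theorem}

For $M=256$ these labels have 16 bits, and (\ref{eq:small}) gives
$1-F\leq4(\epsilon_0+\epsilon_1)$ for every $N$ and every channel. Random labels
give the smallest alphabets, and also the counterpart of (\ref{eq:CW}).

\begin{corollary}
  \label{cor:main}
  Fix the alphabet sizes, let $N$ be sufficiently large, and label two mutually
  unbiased bases of $\CC^N$ at random. With probability at least $1-1/N$ the
  following holds for all channels simultaneously.
  \begin{enumerate}
    \item[(i)] If $(q_0,q_1)=(2,3)$, then $1-F\leq140(\epsilon_0+\epsilon_1)$.
    \item[(ii)] If $q_0=q_1=q$, then
      \begin{equation}
        \label{eq:hashedCW}
        \chi_0+\chi_1\leq\Bigl(1+\frac{I(R:B)}{2\log N}\Bigr)\log q+2 .
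      \end{equation}
  \end{enumerate}
\end{corollary}

\begin{proof}
In case (i), $\lambda_*=(1+\sqrt2)/\sqrt6<0.9856$. Take $\delta=10^{-4}$ and use
(\ref{eq:small}).

In case (ii) there is nothing to prove for $q\leq4$. For $q\geq5$, fix $\mu$ with
$\lambda_*<\mu<2/\sqrt q$, so that $L:=2\log(1/\mu)>\log q-2$. By
Theorem~\ref{thm:random} we may assume $\lambda\leq\mu$. Put
$h=H(Y_0|B)+H(Y_1|B)\leq2\log q$ and $x=1-I(R:B)/(2\log N)\in[0,1]$. With
$r=\lceil(2\log N)/L+1/2\rceil$ we have $N^2\lambda^{2r-1}\leq1$, and
(\ref{eq:entropy}) gives
\[
  h\geq Lx-\frac{L(3\log q+1)}{2\log N}.
\]
For large $N$ the right hand side is at least $x\log q-2$ at $x=0$ and at $x=1$,
hence also in between. Now use $\chi_0+\chi_1\leq2\log q-h$.
\end{proof}

Neither statement can be improved much. With two binary labels, Jordan's lemma
(appendix~\ref{app:misc}) splits $S$ into blocks of dimension at most two that
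are invariant under both measurements. The channel that measures the block has
$\epsilon_0=\epsilon_1=0$ but $F\leq2/N$. So a bit and a trit are the smallest
possible alphabets. For them, Theorems~\ref{thm:relation}
and~\ref{thm:random}(ii) rule out any constant below $69$ when $N$ is large.
As for (\ref{eq:hashedCW}), let the channel act as the identity with probability
$u$, and otherwise deliver only the outcome of the measurement $(P^0_y)$, with a
flag saying which case occurred. Then
\[
  \chi_0+\chi_1\geq H(Y_0)+uH(Y_1),\qquad I(R:B)=2u\log N+(1-u)H(Y_0).
\]
Random labels have $H(Y_i)\to\log q$ in probability, so for every $u\in[0,1]$ the
two sides of (\ref{eq:hashedCW}) differ by at most $2+o(1)$ bits.

One consequence is that the quantum capacity of a memoryless channel is the
largest rate $\frac1n\log N$ of encodings for which a single bit in one basis and
a single trit in the other, labelled as in Corollary~\ref{cor:main}(i), can be
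decoded with vanishing error. Another concerns a receiver who may keep only
classical data and a $d$-dimensional quantum system before learning the basis.
Then $F\leq d/N$, because the decoded state has Schmidt number at most $d$. With
a bit and a trit, giving up even one qubit ($d\leq N/2$) therefore forces
$\epsilon_0+\epsilon_1\geq1/280$. If $\lambda$ is small and $d\ll N$, then
(\ref{eq:large}) shows that the receiver can do little better than to guess the
basis in advance.

\medskip
The closest earlier work is that of Ballester, Wehner and Winter~\cite{BWW}, who
studied this storage problem. The observation about two binary labels is theirs.
They also gave an algebraic criterion for \emph{perfect} prediction, and found
three bases for which perfect prediction of a Boolean function requires all the
qubits. Our bounds use two prescribed bases and tolerate errors that do not
shrink with the dimension. Dimension-independent error bounds, and decoders built
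from two classical decoders, are known when the full messages are
decoded~\cite{Koashi,RB,Renes,NMK}. The bound of~\cite{NMK} allows biased bases,
at the cost of an additive term that remains when both classical errors vanish;
(\ref{eq:small}) has no such term. Privacy amplification does not give our
results, because it needs a hash function that is independent of the channel.

Several of our tools are borrowed. Spectral gaps were used to test maximal
entanglement with constant quantum communication between two trusted parties
in~\cite{AHLNSV}, and to make nonlocal games robust in~\cite{dlS}. The link
between guessing and dephasing that we use in section~\ref{sec:analysis} is
in~\cite{Coles}, and the chaining of relative entropies behind (\ref{eq:entropy})
is from~\cite{LaR,GR}. Theorem~\ref{thm:random} is an analogue of Hastings'
theorem that Haar random unitaries are optimal quantum expanders~\cite{Hastings}
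(see also~\cite{BC}, and~\cite{Jain} for explicit Ramanujan quantum expanders).
The difference is that our unitaries must be diagonal in two given bases. For
matrices of this kind, asymptotic freeness results~\cite{AF} describe the bulk of
a spectrum, whereas we have to exclude even one outlier among $N^2-1$
eigenvalues. The quadratic labels of Theorem~\ref{thm:explicit} are suggested by
the quantum Margulis expander~\cite{GE}.

Section~\ref{sec:overlap} records some properties of the overlap.
Section~\ref{sec:labels} proves Theorems~\ref{thm:random}
and~\ref{thm:explicit}, and section~\ref{sec:analysis} proves
Theorem~\ref{thm:relation}. Appendix~\ref{app:misc} states the standard results
we use, and appendix~\ref{app:trace} contains the combinatorial estimate behind
Theorem~\ref{thm:random}.

\section{Pinchings and their overlap}
\label{sec:overlap}

The maps $\cP_0$, $\cP_1$ and $\cT$ are orthogonal projections for the inner
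product $\langle X,X'\rangle=\tr X^\dagger X'$, and $\cP_i\cT=\cT\cP_i=\cT$. Thus
$\cQ_i=\cP_i-\cT$ is the projection onto the traceless matrices fixed by $\cP_i$.
It is nonzero since $N\geq2$, and $\lambda=\|\cQ_0\cQ_1\|$. In other words,
$\lambda$ is the largest value of $|\langle X,X'\rangle|$ over traceless
$X=\cP_0X$ and $X'=\cP_1X'$ of unit norm.

\begin{lemma}
  \label{lemma:overlap}
  The following hold, also when all maps are tensored with the identity on an
  auxiliary system.
  \begin{enumerate}
    \item[(a)] If $X=\cP_0X$ and $X'=\cP_1X'$, then
      $|\langle X,X'\rangle-\langle\cT X,\cT X'\rangle|\leq\lambda\|X\|_2\|X'\|_2$.
    \item[(b)] For all $X$,
      \[
        \|X-\cP_0X\|_2^2+\|X-\cP_1X\|_2^2\geq(1-\lambda)\|X-\cT X\|_2^2 .
      \]
      Equality holds for some nonzero traceless Hermitian $X$ on $S$.
    \item[(c)] For $r\geq1$, the map $(1+N^2\lambda^{2r-1})\cT-(\cP_0\cP_1)^r$ is
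      completely positive.
  \end{enumerate}
\end{lemma}

\begin{proof}
Tensoring with an identity does not change the norm of an operator on a Hilbert
space, so the auxiliary system plays no role. The difference in (a) is
$\langle X,(\cP_0\cP_1-\cT)X'\rangle$.

By Lemma~\ref{lemma:jordan}, $\|\cQ_0+\cQ_1\|=1+\lambda$. Hence
$\cQ_0+\cQ_1\leq(1+\lambda)(\id-\cT)$, which is the inequality in (b). The top
eigenspace of $\cQ_0+\cQ_1$ consists of traceless matrices and is closed under
$X\mapsto X^\dagger$, so it contains a nonzero Hermitian matrix.

For (c), the map $\cA=(\cP_0\cP_1)^r-\cT=(\cQ_0\cQ_1)^r$ has norm
$\lambda^{2r-1}$, again by Lemma~\ref{lemma:jordan}. Its Choi matrix is Hermitian,
and
\[
  \|(\id\otimes\cA)\Phi_N\|_2^2=\frac1{N^2}\sum_{j,k}\|\cA(\ket j\bra k)\|_2^2
  \leq\lambda^{2(2r-1)} .
\]
So it is at most $\lambda^{2r-1}\openone$, which is the Choi matrix of
$N^2\lambda^{2r-1}\cT$.
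\end{proof}

\section{Random and explicit labels}
\label{sec:labels}

Identify the $i$th alphabet with $\ZZ_{q_i}$ and let
$U_i=\sum_ye^{2\pi\ii y/q_i}P^i_y$. Writing $\Ad U$ for conjugation by $U$, we
have $\cP_i=\frac1{q_i}\sum_{t=0}^{q_i-1}\Ad U_i^t$. We remove the term $t=0$ and
set
\[
  \cA_i=q_i\cP_i-\id=\sum_{t=1}^{q_i-1}\Ad U_i^t,
  \qquad \beta=\sqrt{(q_0-1)(q_1-1)} .
\]
The trace of $\Ad U$ as a linear map is $|\tr U|^2$. If $\tr_0$ denotes the trace
of a map restricted to the traceless matrices, it follows that
\begin{equation}
  \label{eq:words}
  \tr_0(\cA_0\cA_1)^\ell=\sum_t\bigl(|\tr V_t|^2-1\bigr),\qquad
  V_t=U_0^{t_1}U_1^{t_2}\cdots U_0^{t_{2\ell-1}}U_1^{t_{2\ell}},
\end{equation}
where every $t_a$ runs over the nonzero residues modulo the relevant $q_i$. The
sum has $\beta^{2\ell}$ terms, but for random labels its mean is much smaller
than that.

\begin{proposition}
  \label{prop:trace}
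  Let $q=\max(q_0,q_1)$, $\ell\geq4$ and $96\,q\,(2\ell)^4\leq N^{1/200}$. For
  independent uniform labels on two mutually unbiased bases,
  \[
    \bigl|\EE\tr_0(\cA_0\cA_1)^\ell\bigr|\leq N\beta^\ell .
  \]
\end{proposition}

The proof is in appendix~\ref{app:trace}.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
(i) Let $\ell\geq4$ be the least even integer with $(1+2\delta)^\ell\geq2N^3$.
Since $\ell=O(\log N)$, Proposition~\ref{prop:trace} applies for large $N$.
Decompose the traceless matrices into Jordan blocks for $\cQ_0$ and $\cQ_1$. On a
two-dimensional block with $\tr\cQ_0\cQ_1=c^2$, the map $\cA_0\cA_1$ has
determinant $\beta^2$ and trace $q_0q_1c^2-q_0-q_1+2=2\beta x(c)$, where
\[
  x(c)=1+\frac{q_0q_1}{2\beta}\,(c^2-\lambda_*^2).
\]
This block contributes $2\beta^\ell T_\ell(x(c))$ to (\ref{eq:words}), where
$T_\ell$ is the Chebyshev polynomial of the first kind. As $\ell$ is even,
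$T_\ell\geq-1$ on the real line, and one-dimensional blocks contribute
nonnegative amounts. There are at most $(N^2-1)/2$ two-dimensional blocks, so
\[
  Z:=N^2+\beta^{-\ell}\tr_0(\cA_0\cA_1)^\ell\geq0,
  \qquad \EE Z\leq2N^2 .
\]

Suppose that $\lambda\geq\lambda_*+\delta$. If $\lambda<1$, some two-dimensional
block has $c=\lambda$. If $\lambda=1$, some one-dimensional block contributes
$\beta^{2\ell}=2\beta^\ell T_\ell(x(1))-1$, because $2x(1)=\beta+1/\beta$. In both
cases $Z\geq2T_\ell(x)$ with $x=x(\lambda)$. From $q_0q_1\geq4\beta$ we get
$x\geq1+2\delta^2$, and therefore
\[
  Z\geq\bigl(x+\sqrt{x^2-1}\bigr)^\ell\geq(1+2\delta)^\ell\geq2N^3 .
\]
By Markov's inequality this has probability at most $1/N$.

(ii) We follow the usual Alon--Boppana argument, as in~\cite{Hastings}. The trace
of $(\cP_0\cP_1)^r$ on all matrices is at most $1+N^2\lambda^{2r}$. It also equals
the average of $|\tr V_t|^2$ over words with $2r$ letters, zero exponents now
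being allowed. A word that is trivial in the free product $\ZZ_{q_0}*\ZZ_{q_1}$
has $V_t=\openone$. If $u_r$ is the fraction of such words, we obtain
$\lambda^{2r}\geq u_r-N^{-2}$. By Lemma~\ref{lemma:free},
$u_r^{1/2r}\to\lambda_*$. It remains to choose first $r$ and then $N_0$ large.
\end{proof}

Each term in the expansion of (\ref{eq:words}) in the two bases involves at most
$2\ell$ values of each $f_i$. Part (i) therefore remains true if $f_0$ and $f_1$
are drawn independently from $2\ell$-wise independent uniform families. For prime
power alphabets, such as a bit and a trit, random polynomials over a finite field
then give labels described by $O(\log^2N)$ bits.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
We may assume $M\geq4$. Write $\ket j=\ket{e^0_j}$, and represent
$a,b\in\ZZ_N$ by integers of least absolute value. The Weyl operators
$W_{ab}=\sum_je^{2\pi\ii aj/N}\ket{j+b}\bra j$, divided by $\sqrt N$, are an
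orthonormal basis of the matrices. The coefficients of $X$ in this basis are
\[
  \widehat X(a,b)=\frac1{\sqrt N}\sum_je^{-2\pi\ii aj/N}x_b(j),
  \qquad x_b(j)=\bra{j+b}X\ket j .
\]
We claim that every traceless $X=\cP_0X$ satisfies
\begin{equation}
  \label{eq:cone}
  \sum_{|a|\leq|b|}|\widehat X(a,b)|^2\leq\frac{12}{M}\|X\|_2^2 .
\end{equation}
For $b=0$ the only term is $\widehat X(0,0)=0$. Fix $b\neq0$. If $x_b(j)\neq0$,
then $j$ and $j'=(j+b)\bmod N$ have the same label. The first component of the
label gives $|j'-j|<N/M$, so that $j'=j+b$ as integers and $|b|<N/M$. The second
shows that
\[
  \frac{j'^2-j^2}{2N}=b\,\frac jN+\frac{b^2}{2N}
\]
is within $1/M$ of an integer. Hence $j/N$ lies in one of $|b|$ equally spaced
arcs of $\mathbb R/\ZZ$, each of length $2/(M|b|)$. The gaps between the arcs
have length at least $1/(2|b|)$. Each arc contains at most
$2N/(M|b|)+1\leq3N/(M|b|)$ of the points $j/N$.

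We can thus split the support of $x_b$ into at most $3N/(M|b|)$ classes, each
with at most one point in each arc. Apply the large sieve
(Lemma~\ref{lemma:sieve}) to every class, and the Cauchy--Schwarz inequality to
the sum over classes:
\[
  \sum_{a:\,|a|\leq|b|}|\widehat X(a,b)|^2
  \leq\frac1N\cdot\frac{3N}{M|b|}\cdot4|b|\sum_j|x_b(j)|^2
  =\frac{12}M\sum_j|x_b(j)|^2 .
\]
Summing over $b$ proves (\ref{eq:cone}).

In the conjugate basis, $W_{ab}$ has the matrix of $W_{-b,a}$ up to a phase. So a
traceless $X'=\cP_1X'$ satisfies (\ref{eq:cone}) with the region $|b|\leq|a|$ in
place of $|a|\leq|b|$. The two regions cover $\ZZ_N^2$, and consequently
$|\langle X,X'\rangle|\leq2\sqrt{12/M}\,\|X\|_2\|X'\|_2$. Since $\sqrt{48}<7$,
the theorem follows.
\end{proof}

\section{Performance analysis}
\label{sec:analysis}

Let $\ket\Psi^{RBE}$ purify $(\id\otimes\cM)\Phi_N$, and let $\rho=\Psi^{RE}$.
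Measuring $R$ with the complex conjugates of the projectors $P^i_y$ prepares the
operators $\sigma^i_y$ on $B$. Conjugation does not affect $\lambda$. Until we
reach the converse, $P^i_y$, $\cP_i$ and $\cT$ will therefore denote the
conjugated objects on $R$, extended by the identity on $E$. We write
$\Fid(\alpha,\alpha')=\|\sqrt\alpha\sqrt{\alpha'}\|_1^2$; the properties of this
quantity that we use are listed in Lemma~\ref{lemma:fidelity}.

The plan is to regard $\sqrt\rho$ as a unit vector in Hilbert--Schmidt space. If
label $i$ can be guessed, this vector is almost fixed by $\cP_i$. The gap then
forces it to be almost fixed by $\cT$, which means that $R$ is decoupled from $E$.

\begin{lemma}
  \label{lemma:guess}
  There are states $\omega_i=\cP_i\omega_i$ on $RE$, for $i=0,1$, such that
  \[
    \Fid(\rho,\omega_i)\geq p_i,\qquad \|\cT\sqrt{\omega_i}\|_2^2\leq F/p_i .
  \]
  Moreover, $\|\cT\sqrt\rho\|_2^2\leq F$.
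\end{lemma}

\begin{proof}
A state $\vartheta=\cT\vartheta$ is the product of the maximally mixed state on
$R$ with a state on $E$, so it has a purification $\Phi_N^{RS}\otimes\theta^{EE'}$
with $E'$ as large as we like. Uhlmann's theorem gives an isometry $B\to SE'$
that takes $\Psi$ to a vector whose squared overlap with this purification is
$\Fid(\rho,\vartheta)$. Discarding $E'$, we see that
$\Fid(\rho,\vartheta)\leq F$.

For any state $\alpha$ on $RE$, the operator $\cT\sqrt\alpha$ is positive and
nonzero. It therefore equals $\|\cT\sqrt\alpha\|_2\sqrt\vartheta$ for some state
$\vartheta=\cT\vartheta$, and
\begin{equation}
  \label{eq:Tsqrt}
  \|\cT\sqrt\alpha\|_2^2=\langle\sqrt\alpha,\sqrt\vartheta\rangle^2
  \leq\Fid(\alpha,\vartheta).
\end{equation}
With $\alpha=\rho$ this proves the last assertion.

Now fix $i$, write $P_y=P^i_y$, and let $(\Lambda_y)$ be an optimal POVM.
Enlarging $B$, we may assume $\dim B\geq\dim RE$. The vectors
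$\ket{\xi_y}=(P_y\otimes\sqrt{\Lambda_y})\ket\Psi$ satisfy
$\sum_y\langle\xi_y|\xi_y\rangle=p_i>0$, and we define
$\omega_i=p_i^{-1}\sum_y\xi_y^{RE}$. We claim that every state
$\omega=\cP_i\omega$ obeys
\begin{equation}
  \label{eq:pyth}
  \Fid(\rho,\omega)\geq p_i\Fid(\omega_i,\omega).
\end{equation}
To see this, use Uhlmann's theorem to choose purifications $\ket{\zeta_y}^{RBE}$
of the blocks $P_y\omega P_y$ with
$\langle\zeta_y|\xi_y\rangle=\|(P_y\omega P_y)^{1/2}(\xi_y^{RE})^{1/2}\|_1$. Then
$\sum_y\ket{\zeta_y}\ket y$ purifies $\omega$, and
$\sum_y\sqrt{\Lambda_y}\ket\Psi\ket y$ purifies $\rho$. Because
$P_y\ket{\zeta_y}=\ket{\zeta_y}$, the inner product of these two vectors is
\[
  \sum_y\langle\zeta_y|\xi_y\rangle=\sqrt{p_i}\,\|\sqrt\omega\sqrt{\omega_i}\|_1 ,
\]
which gives (\ref{eq:pyth}). The choice $\omega=\omega_i$ yields the first
assertion. For the second, apply (\ref{eq:Tsqrt}) to $\alpha=\omega_i$, and
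(\ref{eq:pyth}) to the resulting $\vartheta$, which is fixed by $\cP_i$.
\end{proof}

The numbers $\|\cP_i\sqrt\rho\|_2^2$ and $\|\cT\sqrt\rho\|_2^2$ are the success
probability of the square root measurement and the fidelity of the transpose
channel. The factor $2$ in (\ref{eq:small}) is thus the one familiar from Barnum
and Knill~\cite{BK}, although we will not need this interpretation.

\begin{proof}[Proof of Theorem~\ref{thm:relation}]
Since $\sqrt{\omega_i}$ is a unit vector fixed by $\cP_i$,
\[
  \|\cP_i\sqrt\rho\|_2\geq\langle\sqrt{\omega_i},\sqrt\rho\rangle
  \geq\Fid(\rho,\omega_i)\geq p_i .
\]
Lemma~\ref{lemma:overlap}(b) with $X=\sqrt\rho$ now gives
$(1-\lambda)(1-F)\leq(1-p_0^2)+(1-p_1^2)$, and (\ref{eq:small}) follows.

For (\ref{eq:large}) we may assume $p_0+p_1>1$. Write $p_i=\cos^2\theta_i$ with
$\theta_i\geq0$ and $\theta_0+\theta_1<\pi/2$, and let
$c_\pm=\cos(\theta_0\pm\theta_1)>0$. Then $p_0+p_1-1=c_+c_-$ and
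$2\sqrt{p_0p_1}=c_++c_-\geq c_-$. The triangle inequality for the Bures angle,
followed by Lemmas~\ref{lemma:overlap}(a) and~\ref{lemma:guess}, gives
\[
  c_+^2\leq\Fid(\omega_0,\omega_1)\leq\langle\sqrt{\omega_0},\sqrt{\omega_1}\rangle
  \leq\lambda+\frac{F}{\sqrt{p_0p_1}}\leq\lambda+\frac{2F}{c_-}.
\]
Multiplying by $c_-^2\leq1$, we obtain $(p_0+p_1-1)^2\leq\lambda+2F$.

We turn to (\ref{eq:entropy}), writing $D$ for the relative entropy. The
operators $P^i_y\rho P^i_y$ and $\sigma^i_y$ are the two marginals of the vector
$P^i_y\ket\Psi$, so they have the same nonzero eigenvalues. Hence
\[
  H(Y_i|B)=H(\cP_i\rho)-H(\rho)=D(\rho\|\cP_i\rho).
\]
For any state $\alpha$, the operator $\log\cP_i\alpha$ is fixed by $\cP_i$, so
monotonicity of the relative entropy gives
\[
  D(\rho\|\cP_i\alpha)=D(\rho\|\cP_i\rho)+D(\cP_i\rho\|\cP_i\alpha)
  \leq H(Y_i|B)+D(\rho\|\alpha).
\]
Iterating this $2r$ times, starting from $\alpha=\rho$, we find
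\[
  D\bigl(\rho\,\|\,(\cP_0\cP_1)^r\rho\bigr)\leq r\bigl[H(Y_0|B)+H(Y_1|B)\bigr].
\]
By Lemma~\ref{lemma:overlap}(c) and the operator monotonicity of the logarithm,
the left hand side is at least $D(\rho\|\cT\rho)-\log(1+N^2\lambda^{2r-1})$.
Finally, $D(\rho\|\cT\rho)=I(R:E)=2\log N-I(R:B)$.

For the converse we return to the original projectors on $S$. Let $X$ be the
Hermitian matrix attaining equality in Lemma~\ref{lemma:overlap}(b), scaled so
that $\|X\|_2^2=N$. For small real $s$, put $U=e^{\ii sX}$ and
$\cM=\frac12(\Ad U+\Ad U^\dagger)$. Measuring $(P^i_y)$ at the output succeeds
with probability $\|\cP_iU\|_2^2/N$. Therefore
\[
  \epsilon_0+\epsilon_1\leq\frac1N\sum_i\|U-\cP_iU\|_2^2=(1-\lambda)s^2+O(s^3).
\]
Here $\dim B=N$, so for every decoder $\cD$ the operator
$(\id\otimes\cD^*)\Phi_N$ is positive with trace one. It follows that
\[
  F\leq\|(\id\otimes\cM)\Phi_N\|_\infty
  =\frac12\Bigl(1+\frac{|\tr U^2|}N\Bigr)=1-s^2+O(s^3).
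\]
Letting $s\to0$ gives $C(1-\lambda)\geq1$.
\end{proof}

The proofs of (\ref{eq:small}) and (\ref{eq:large}) did not use that $\Psi^R$ is
maximally mixed. They hold for any state of $RB$, with $p_i$ the probability of
guessing from $B$ the outcome obtained on $R$, and $F$ the best fidelity with
$\Phi_N$ that a channel on $B$ can reach. So two trusted measurements on $R$, with
two and three outcomes, robustly certify maximal entanglement of any sufficiently
large dimension with an untrusted party.

The question was raised in~\cite{HSW} whether the quantum decoder can be obtained
from the two classical decoders. For labels we can show that no other knowledge
of the channel is needed.

\begin{proposition}
  \label{prop:decoder}
  Fix two projective measurements with $\lambda<1$, and two POVMs on $B$ for
  guessing their labels. There is a single channel $\cD$ such that, for every
  channel $\cM$ from $S$ to $B$, the infidelity of $\cD\circ\cM$ on $\Phi_N$ is
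  at most $2/(1-\lambda)$ times the sum of the error probabilities of these POVMs.
\end{proposition}

\begin{proof}
The infidelity minus the claimed bound is affine in each of $\cM$ and $\cD$, and
both range over compact convex sets. By (\ref{eq:small}), for each $\cM$ some
$\cD$ makes it nonpositive. The minimax theorem exchanges the quantifiers.
\end{proof}

\section{Conclusion}

The two-basis criterion for quantum error correction needs only a bounded amount
of information from each basis. In large dimension a random bit and a random trit
are enough, for any two mutually unbiased bases. For fixed alphabets, no pair of
projective measurements has an asymptotically larger gap than random labels do.

We have not determined the best constant within the interval
$[1/(1-\lambda),\,2/(1-\lambda)]$, and our labelling by a bit and a trit is not
explicit. Also, the decoder of Proposition~\ref{prop:decoder} comes with no bound
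on its complexity. Each use of a label measurement extracts a bounded amount of
information, so a circuit made from them has to use them many times, and one would
expect their errors to add up. It would be interesting to know whether a number of
uses polynomial in $\log N$ can nevertheless achieve an infidelity of order
$\epsilon_0+\epsilon_1$.

\appendix

\section{Standard lemmas}
\label{app:misc}

\begin{lemma}[Jordan; see~\cite{Halmos}]
  \label{lemma:jordan}
  Let $Q_0,Q_1$ be orthogonal projections on a finite dimensional Hilbert space.
  The space is an orthogonal sum of jointly invariant blocks of dimension one or
  two. On each two-dimensional block both projections have rank one, and
  $\tr Q_0Q_1=c^2$ with $0<c<1$. In particular, if $Q_0,Q_1\neq0$ and $r\geq1$,
  then $\|Q_0+Q_1\|=1+\|Q_0Q_1\|$ and $\|(Q_0Q_1)^r\|=\|Q_0Q_1\|^{2r-1}$. \qed
\end{lemma}

\begin{lemma}[Fidelity]
  \label{lemma:fidelity}
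  For positive operators $\alpha,\alpha'$, the number
  $\|\sqrt\alpha\sqrt{\alpha'}\|_1$ is the largest overlap of a fixed
  purification of $\alpha$ with a purification of $\alpha'$, provided the
  purifying system is large enough (Uhlmann's theorem). On states, the Bures
  angle $\arccos\sqrt{\Fid}$ is a metric, and
  \[
    \langle\sqrt\alpha,\sqrt{\alpha'}\rangle^2\leq\Fid(\alpha,\alpha')
    \leq\langle\sqrt\alpha,\sqrt{\alpha'}\rangle .
  \]
\end{lemma}

\begin{proof}
For the first two statements see~\cite[Sec.~9.2.2]{NC}. The left inequality is
$|\tr X|\leq\|X\|_1$. The right one is H\"older's inequality,
$\|\sqrt\alpha\sqrt{\alpha'}\|_1\leq
\|\alpha^{1/4}\|_4\,\|\alpha^{1/4}\alpha'^{1/4}\|_2\,\|\alpha'^{1/4}\|_4$.
\end{proof}

\begin{lemma}[Large sieve~\cite{Montgomery}]
  \label{lemma:sieve}
  Let $b\geq1$ be an integer, and let the points $\theta_j\in\mathbb R/\ZZ$ have
  mutual distances at least $\eta$, where $0<\eta\leq1/2$. Then, for all complex
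  $x_j$,
  \[
    \sum_{a=-b}^{b}\Bigl|\sum_jx_je^{2\pi\ii a\theta_j}\Bigr|^2
    \leq(2b+\eta^{-1})\sum_j|x_j|^2 .
  \]
\end{lemma}

\begin{lemma}[Free projections]
  \label{lemma:free}
  Let $u_r$ be the probability that a product of $2r$ independent uniform
  elements, taken alternately from the two factors of $\ZZ_{q_0}*\ZZ_{q_1}$, is
  the identity. Then $u_r^{1/2r}\to\lambda_*$.
\end{lemma}

\begin{proof}
In the regular representation, the averages over the two factors are free
projections $Q_0,Q_1$ of traces $1/q_0,1/q_1$, and $u_r$ is the trace of
$(Q_0Q_1Q_0)^r$. The trace is faithful, so $u_r^{1/2r}\to\|Q_0Q_1\|$. Free
projections of traces $0<s,t\leq1/2$ have
$\|Q_0Q_1\|=\sqrt{s(1-t)}+\sqrt{t(1-s)}$, see~\cite{VDN}.
\end{proof}

\begin{lemma}[Cumulants; see~\cite{Speed}]
  \label{lemma:cumulants}
  For bounded random variables $Z_x$ and a finite set $v$ of indices, let
  \[
    \kappa_v=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{v'\in\pi}\EE\prod_{x\in v'}Z_x,
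  \]
  where $\pi$ runs over the partitions of $v$. Then
  $\EE\prod_{x\in v}Z_x=\sum_\pi\prod_{v'\in\pi}\kappa_{v'}$. Moreover,
  $\kappa_v=0$ if the variables indexed by $v$ split into two nonempty families
  that are independent of each other. \qed
\end{lemma}

If all $|Z_x|\leq1$, the definition shows that $|\kappa_v|$ is at most the number
of ordered partitions of $v$, and hence $|\kappa_v|\leq|v|^{|v|}$.

\section{Proof of Proposition~\ref{prop:trace}}
\label{app:trace}

Put $n=2\ell$. We expand (\ref{eq:words}) as a sum over partitions, and use
unbiasedness to cancel the term $-1$ exactly. Each remaining partition is then
assigned a number $m$ that controls its weight, the number of words to which it
contributes, and the number of partitions like it.

\medskip\noindent\emph{Expansion.}
A \emph{site} is a pair $(a,\pm)$ with \emph{position} $a\in\ZZ_n$. Odd positions
have \emph{type} $0$, and even positions have type $1$. Join $(a,\pm)$ to
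$(a+1,\pm)$, so that the $2n$ sites form two cycles with $2n$ edges in all.
Insert the spectral decomposition of each letter into $\tr V_t$ and into its
complex conjugate. Then $|\tr V_t|^2$ becomes a sum, over all assignments of a
basis index to each site, of a product of the following factors.
\begin{itemize}
  \item A site $(a,\pm)$ of type $i$ and index $j$ gives the random phase
    $\exp(\pm2\pi\ii\,t_af_i(j)/q_i)$.
  \item An edge with index $j$ at its end of type $0$ and index $k$ at its other
    end gives $N^{-1/2}h_{jk}$ or $N^{-1/2}\overline{h_{jk}}$, the choice
    depending only on the edge. Here $h_{jk}=\sqrt N\langle e^0_j|e^1_k\rangle$.
\end{itemize}
The matrix $h$ has entries of modulus one and operator norm $\sqrt N$.

Apply Lemma~\ref{lemma:cumulants} to the phases. The cumulant of a block vanishes
unless all its sites have the same type and the same index, and in that case it
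does not depend on the index. Therefore
\begin{equation}
  \label{eq:expansion}
  \EE|\tr V_t|^2=\sum_\pi\kappa_\pi(t)\,w_\pi .
\end{equation}
Here $\pi$ runs over the partitions of the sites into blocks of a single type,
and $\kappa_\pi(t)$ is the product of the cumulants of the blocks. The weight
$w_\pi$ is the sum of the product of the edge factors over all assignments of an
index to each block. Different blocks are allowed to receive the same index.

Since $t_a\neq0$, a singleton has cumulant zero. A block of two sites, which we
call a \emph{pair}, has cumulant one if its two signed exponents $\pm t_a$ sum to
zero modulo $q_i$, and cumulant zero otherwise. Blocks of three or more sites
will be called \emph{large}.

\medskip\noindent\emph{Cancellation.}
Call the pair $\{(a,+),(a,-)\}$ the \emph{rung} at $a$. Its cumulant is always
one. Let $\Delta_i$ be complete dephasing in basis $i$. Both $\Delta_i$ and
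$\Ad U_i^{t_a}$ are diagonal on the matrices $\ket{e^i_j}\bra{e^i_{j'}}$. The
eigenvalue of the first is $\delta_{jj'}$, and that of the second is the product
of the two phases at position $a$. Consequently, for $J\subseteq\ZZ_n$, the terms
of (\ref{eq:expansion}) that have a rung at every $a\in J$ add up to the expected
trace of the map obtained from $\Ad V_t$ on replacing the factors at the
positions in $J$ by the corresponding $\Delta_i$.

Unbiasedness says that $\Delta_0\Delta_1=\Delta_1\Delta_0=\cT$, and $\cT$ absorbs
all the other factors. So this trace equals one whenever $J$ contains two
cyclically adjacent positions. Consider the $n$ conditions ``there are rungs at
$a$ and $a+1$''. The terms satisfying any given nonempty set of them add up to
one. By inclusion and exclusion, the terms satisfying at least one of them add up
to $\sum_{k\geq1}(-1)^{k-1}\binom nk=1$. Call $\pi$ \emph{admissible} if it has no
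singleton and no two rungs at adjacent positions. We have shown that
\begin{equation}
  \label{eq:admissible}
  \EE\tr_0(\cA_0\cA_1)^\ell=\sum_{\pi\ \text{admissible}}w_\pi\sum_t\kappa_\pi(t).
\end{equation}

\medskip\noindent\emph{The weight of a partition.}
Let $\pi$ be admissible. Merging the sites of each block turns the two cycles
into a bipartite multigraph $G$, in which every pair has degree four. Put
$d=n-|\pi|$. Then $\sum_{v\in\pi}(|v|-2)=2d$, so the large blocks contain at most
$6d$ sites. Call an edge \emph{single} if both its ends are pairs and no other
edge joins these two pairs. Let $s$ be the number of single edges. We claim that
\begin{equation}
  \label{eq:weight}
  |w_\pi|\leq N^{-d-s/50}.
\end{equation}

Indeed, $w_\pi$ is $N^{-d}$ times the average, over independent uniform indices
of the blocks, of a product of entries of $h$ and $\overline h$. Select single
edges greedily. After each choice, discard all single edges that have an end equal
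or adjacent to an end of the chosen edge. This removes at most $7+6\cdot3=25$
edges, including the chosen one. We obtain at least $s/25$ disjoint single edges
such that no other edge of $G$ joins two of their ends. Fix the indices of all
blocks that are not among these ends. Up to a phase, the remaining average
factorises, with one factor
\[
  \frac1{N^2}\sum_{j,k}\alpha_jh_{jk}\alpha'_k,\qquad|\alpha_j|=|\alpha'_k|=1,
\]
or its complex conjugate, for each selected edge. Such a factor has modulus at
most $N^{-1/2}$, which proves (\ref{eq:weight}).

Now \emph{mark} the large blocks, the pairs adjacent to a large block, the ends
of the single edges, and the blocks containing $(1,+)$ and $(1,-)$. Let $m$ be the
number of sites in marked blocks. At most $12d$ edges meet large blocks, so
$m\leq6d+24d+4s+4$. With (\ref{eq:weight}) this gives
\begin{equation}
  \label{eq:weight-m}
  |w_\pi|\leq N^{-(m-4)/200}.
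\end{equation}

\medskip\noindent\emph{The number of partitions.}
An unmarked block is a pair, all its neighbours are pairs, and none of its edges
is single. Its four edges cannot all lead to one neighbour. If they did, these
two pairs would form a component of $G$ with four sites, whereas each component
contains a cycle of $n>4$ sites. So an unmarked block has exactly two neighbours,
and is joined to each by a double edge, which we call a \emph{link}. Every
component of $G$ contains a marked block. The unmarked blocks therefore form
disjoint paths, or \emph{chains}, each attached to marked blocks by a link at
either end.

Deleting the marked sites cuts the two cycles into at most $m$ nonempty
\emph{arcs}. An arc, with the two edges that bound it, is a walk in $G$ that
enters a chain, moves along it, and leaves it. All these walks together use each
link exactly twice. A walk can thus reverse direction at most once, since a second
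reversal would use some link three times. Hence it either crosses the whole chain,
or turns once and leaves where it entered.

The two end links of a chain have four edges, so exactly two arcs visit the chain.
If one of them crosses it, so does the other. Otherwise both turn, having entered
from opposite ends. In that case they turn at the same block: the block at which
the first one turns must also be visited by the second, which cannot go on through
a link that is used up. So the sites of the two arcs are paired in one of three
patterns:
\begin{enumerate}
  \item[(1)] the arcs are matched with each other in the same order;
  \item[(2)] the arcs are matched with each other in opposite order;
  \item[(3)] each arc is folded onto itself, and the two midpoints are paired.
\end{enumerate}
It follows that $\pi$ is determined by the set of marked sites, the partition of
this set, and a partner and a pattern for each arc. Since $m\leq2n$, the number of
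admissible partitions with a given $m$ is at most
\begin{equation}
  \label{eq:count}
  (2n)^m\cdot m^m\cdot(3m)^m\leq(24n^3)^m .
\end{equation}

\medskip\noindent\emph{The number of words.}
A chain contains at most two rungs. In pattern (1) the difference of the paired
positions is constant, so either no pair is a rung or all are, and in the latter
case admissibility leaves only one pair. In pattern (2) the sum of the paired
positions is a constant $c$, and $2a\equiv c\pmod n$ has at most two solutions.
In pattern (3) only the midpoints can form a rung. There are at most $m/2$
chains, and hence at most $m$ unmarked rungs.

Thus, for all but at most $2m$ positions $a$, the site $(a,+)$ is paired with a
site at a different position $a'$ of the same type. Then $\kappa_\pi(t)\neq0$
requires $t_{a'}=\pm t_a$, with a sign determined by $\pi$. These constraints
define a graph on the $\ell$ positions of type $i$. If it has $z_i$ isolated
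vertices, it has at most $(\ell+z_i)/2$ components, and $z_0+z_1\leq2m$. The
number of $t$ with $\kappa_\pi(t)\neq0$ is therefore at most
\[
  (q_0-1)^{(\ell+z_0)/2}(q_1-1)^{(\ell+z_1)/2}\leq\beta^\ell q^m .
\]
Large blocks are marked, so $|\kappa_\pi(t)|\leq(2n)^m$ by the bound following
Lemma~\ref{lemma:cumulants}. Hence
\begin{equation}
  \label{eq:sum-t}
  \Bigl|\sum_t\kappa_\pi(t)\Bigr|\leq\beta^\ell(2nq)^m .
\end{equation}

Inserting (\ref{eq:weight-m}), (\ref{eq:count}) and (\ref{eq:sum-t}) into
(\ref{eq:admissible}), and using $96\,q\,n^4\leq N^{1/200}$, we arrive at
\[
  \bigl|\EE\tr_0(\cA_0\cA_1)^\ell\bigr|
  \leq\beta^\ell N^{1/50}\sum_{m\geq1}\Bigl(\frac{48\,q\,n^4}{N^{1/200}}\Bigr)^m
  \leq\beta^\ell N^{1/50},
\]
which proves the proposition. \qed

\begin{thebibliography}{99}

\bibitem{CW} M.~Christandl and A.~Winter, ``Uncertainty, monogamy, and locking of
quantum correlations'', IEEE Trans. Inf. Theory \textbf{51}, 3159 (2005).

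\bibitem{HSW} P.~Hayden, P.~W.~Shor and A.~Winter, ``Random quantum codes from
Gaussian ensembles and an uncertainty relation'', Open Syst. Inf. Dyn.
\textbf{15}, 71 (2008); arXiv:0712.0975.

\bibitem{BWW} M.~A.~Ballester, S.~Wehner and A.~Winter, ``State discrimination
with post-measurement information'', IEEE Trans. Inf. Theory \textbf{54}, 4183
(2008); arXiv:quant-ph/0608014.

\bibitem{Koashi} M.~Koashi, ``Complementarity, distillable secret key, and
distillable entanglement'', arXiv:0704.3661.

\bibitem{RB} J.~M.~Renes and J.-C.~Boileau, ``Physical underpinnings of
privacy'', Phys. Rev. A \textbf{78}, 032335 (2008).

\bibitem{Renes} J.~M.~Renes, ``Uncertainty relations and approximate quantum
error correction'', Phys. Rev. A \textbf{94}, 032314 (2016).

\bibitem{NMK} Y.~Nakata, T.~Matsuura and M.~Koashi, ``Decoding general error
correcting codes and the role of complementarity'', arXiv:2210.06661.

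\bibitem{AHLNSV} D.~Aharonov, A.~W.~Harrow, Z.~Landau, D.~Nagaj, M.~Szegedy and
U.~Vazirani, ``Local tests of global entanglement and a counterexample to the
generalized area law'', Proc. 55th FOCS (2014); arXiv:1410.0951.

\bibitem{dlS} M.~de~la~Salle, ``Spectral gap and stability for groups and
non-local games'', arXiv:2204.07084.

\bibitem{Coles} P.~J.~Coles, ``Unification of different views of decoherence and
discord'', Phys. Rev. A \textbf{85}, 042103 (2012).

\bibitem{LaR} N.~LaRacuente, ``Quasi-factorization and multiplicative comparison
of subalgebra-relative entropy'', J. Math. Phys. \textbf{63}, 122203 (2022).

\bibitem{GR} L.~Gao and C.~Rouz\'e, ``Complete entropic inequalities for quantum
Markov chains'', Arch. Ration. Mech. Anal. \textbf{245}, 183 (2022).

\bibitem{Hastings} M.~B.~Hastings, ``Random unitaries give quantum expanders'',
Phys. Rev. A \textbf{76}, 032315 (2007).

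\bibitem{BC} C.~Bordenave and B.~Collins, ``Strong asymptotic freeness for
independent uniform variables on compact groups associated to nontrivial
representations'', Invent. Math. \textbf{237}, 221 (2024).

\bibitem{Jain} S.~Jain, ``Ramanujan quantum expanders from the Weil
representation'', arXiv:2609.38075.

\bibitem{AF} G.~W.~Anderson and B.~Farrell, ``Asymptotically liberating sequences
of random unitary matrices'', Adv. Math. \textbf{255}, 381 (2014).

\bibitem{GE} D.~Gross and J.~Eisert, ``Quantum Margulis expanders'', Quantum Inf.
Comput. \textbf{8}, 722 (2008).

\bibitem{BK} H.~Barnum and E.~Knill, ``Reversing quantum dynamics with
near-optimal quantum and classical fidelity'', J. Math. Phys. \textbf{43}, 2097
(2002).

\bibitem{Halmos} P.~R.~Halmos, ``Two subspaces'', Trans. Amer. Math. Soc.
\textbf{144}, 381 (1969).

\bibitem{NC} M.~A.~Nielsen and I.~L.~Chuang, \emph{Quantum Computation and
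Quantum Information} (Cambridge University Press, 2000).

\bibitem{Montgomery} H.~L.~Montgomery, ``The analytic principle of the large
sieve'', Bull. Amer. Math. Soc. \textbf{84}, 547 (1978).

\bibitem{VDN} D.~V.~Voiculescu, K.~J.~Dykema and A.~Nica, \emph{Free Random
Variables} (American Mathematical Society, 1992).

\bibitem{Speed} T.~P.~Speed, ``Cumulants and partition lattices'', Austral. J.
Statist. \textbf{25}, 378 (1983).

\end{thebibliography}

\end{document}
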